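# A Mean Value Proof of Quantitative Statistical Robustness for Law Invariant Risk Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a law invariant risk measure is estimated from noisy data, one needs to know how far the noise can move the law of the estimator. For plug-in estimators satisfying a local Lipschitz condition, Wang, Xu and Ma [1] bound this move, in the Kantorovich metric, by a multiple of the Fortet–Mourier distance between the true and perturbed data distributions. In this paper, we prove their theorem, with the same hypotheses and constant, by applying the mean value theorem to a polynomial. The proof needs no auxiliary metric on product measures, no chain of replacements, no coupling and no duality. It can also be reversed, which gives a necessary and sufficient condition for the bound. Finally, we use this condition to find the best constants for conditional value-at-risk and value-at-risk.

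**Keywords.** Quantitative robustness, law invariant risk measures, Fortet–Mourier metric, mean value theorem.

## 1 Introduction

The distribution of a financial loss is seldom known, so its risk is usually estimated by evaluating a risk functional at the empirical distribution of a sample. If the observations contain noise, the sample comes from a perturbed law $Q$ instead of the true law $P$. The estimate is then useful only if its distribution under $Q$ is close to its distribution under $P$.

Cont et al. [2] study this question through Hampel's qualitative robustness [3], and Krätschmer et al. [4] adapt that notion to tail-dependent risk measures. Guo and Xu [5] obtain explicit bounds under the Kantorovich metric for preference robust optimization. Wang, Xu and Ma [1, Theorem 4.2] establish such a bound for general plug-in estimators and Fortet–Mourier metrics of every order $p\ge1$. Their proof rests on a lemma which turns $P^{\otimes N}$ into $Q^{\otimes N}$ one factor at a time. Chen et al. [6] give a variant for covariance and precision matrices. For transport distances, bounds of the same kind follow by coupling, see Bobbia et al. [7, Corollary 2.6] and Jacobs [8].

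In this paper, we move the common law of all the observations along the segment from $Q$ to $P$ and differentiate. This device is due to von Mises [9] and underlies Hampel's influence function [10]. The derivative that we need is also known. For Bernoulli laws it is the Margulis–Russo formula [11], and in mean field analysis it is a standard example of a linear functional derivative [12, Example 2.3]. Such derivatives are routinely used there to obtain Lipschitz estimates [13]. We are not aware of an earlier use of the device for the theorem of [1]. The paper makes two contributions.

First, we prove that theorem in full from the definition of the metrics, with one differentiation and one estimate.

Second, we show that the same derivative determines the best constant in the bound. This is a by-product and is not needed for the proof.

Sections 2 and 3 fix the notation and the metrics. Section 4 reviews the existing arguments and gives the new proof and its converse. Section 5 treats two risk measures.

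## 2 Problem statement

Let $\mathscr P(\mathbb R)$ be the set of Borel probability measures on $\mathbb R$, and let $\delta_x$ be the Dirac measure at $x$. The *plug-in estimator* of a functional $\varrho:\mathscr P(\mathbb R)\to\mathbb R$ is

$$
\widehat\varrho_N(\xi):=\varrho\Big(\frac1N\sum_{k=1}^N\delta_{\xi^k}\Big),\qquad \xi=(\xi^1,\dots,\xi^N)\in\mathbb R^N .
$$

It is symmetric in its arguments, and it involves only the values of $\varrho$ at empirical distributions. For i.i.d. observations with law $P$, the estimator has law $P^{\otimes N}\circ\widehat\varrho_N^{-1}$. The problem is to bound the change in this law when $P$ is replaced by $Q$.

We write $\xi=(x,z)$ with $x\in\mathbb R$ and $z\in\mathbb R^{N-1}$. For $N=1$, the variable $z$ and the integrals over it are omitted.

## 3 $\zeta$-metrics and admissible laws

### 3.1 $\zeta$-metrics

We use the same definitions as [1].

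**Definition 3.1 (Fortet–Mourier metric).** Let $p\ge1$ and $c_p(x,y):=\max\{1,|x|,|y|\}^{p-1}$. Let $\mathcal F_p$ be the set of functions $\psi:\mathbb R\to\mathbb R$ such that $|\psi(x)-\psi(y)|\le c_p(x,y)|x-y|$ for all $x,y$. The *Fortet–Mourier metric* of order $p$ is

$$
\mathsf d_{FM,p}(P,Q):=\sup_{\psi\in\mathcal F_p}\Big|\int\psi\,dP-\int\psi\,dQ\Big|. \tag{3.1}
$$

The *Kantorovich metric* is $\mathsf d_K:=\mathsf d_{FM,1}$.

### 3.2 Admissible laws

**Definition 3.2 (Admissible laws).** The set of *admissible laws* of order $p$ is

$$
\mathscr P_p(\mathbb R):=\{P\in\mathscr P(\mathbb R):\mathsf d_{FM,p}(P,\delta_0)<+\infty\}.
$$

These are the laws with a finite $p$-th moment, because $|\cdot|^p/p\in\mathcal F_p$ and every $\psi\in\mathcal F_p$ satisfies $|\psi(x)-\psi(0)|\le c_p(x,0)|x|\le1+|x|^p$. The triangle inequality through $\delta_0$ shows that $\mathsf d_{FM,p}$ is finite on $\mathscr P_p(\mathbb R)$.

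## 4 Statistical robustness

### 4.1 Existing approaches

We know of two routes to the theorem below.

The *replacement argument* [1, Lemma 4.1] introduces a class of test functions on $\mathbb R^N$ and the pseudo-metric that it generates. It integrates out $N-1$ variables against an arbitrary product measure and shows that the resulting functions inherit a Lipschitz bound. This yields an inequality for the exchange of one factor, which is applied $N$ times along the mixed products $P^{\otimes j}\otimes Q^{\otimes(N-j)}$. The theorem is then reduced to this lemma.

The *coupling argument* draws $N$ independent pairs from an optimal coupling of $P$ and $Q$. For $p=1$ it is short, provided that one cites the Kantorovich–Rubinstein theorem, or its one-dimensional form, to identify the transport cost with (3.1). For $p>1$ the two quantities differ. For example, with $p=2$, moving $\delta_0$ to $\delta_2$ costs $2c_2(0,2)=4$, while passing through the point $1$ gives $\mathsf d_{FM,2}(\delta_0,\delta_2)\le3$. One must therefore replace the cost by its associated path metric, transfer the hypothesis to that metric, and then use duality (see [14] for these tools).

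### 4.2 Quantitative statistical robustness

We now state the main theorem of [1].

**Theorem 4.1 (Wang, Xu and Ma).** *Let $\varrho:\mathscr P(\mathbb R)\to\mathbb R$, $p\ge1$, $\mathscr M\subset\mathscr P_p(\mathbb R)$ and $N\in\mathbb N$. Suppose that, for some $L>0$,*

$$
|\widehat\varrho_N(\xi)-\widehat\varrho_N(\eta)|\le\frac LN\sum_{k=1}^Nc_p(\xi^k,\eta^k)|\xi^k-\eta^k|,\qquad\forall\,\xi,\eta\in\mathbb R^N. \tag{4.1}
$$

*Then, for all $P,Q\in\mathscr M$,*

$$
\mathsf d_K\big(P^{\otimes N}\circ\widehat\varrho_N^{-1},\,Q^{\otimes N}\circ\widehat\varrho_N^{-1}\big)\le L\,\mathsf d_{FM,p}(P,Q)<+\infty. \tag{4.2}
$$

*In particular, if (4.1) holds for every $N$, then so does (4.2), and for $p=1$ the bound is $L\,\mathsf d_K(P,Q)$.*

A special case explains the proof. For the sample minimum, with $p=1$, $L=N$ and Bernoulli laws of means $a$ and $b$, the theorem says that $|a^N-b^N|\le N|a-b|$. This follows from $(t^N)'=Nt^{N-1}$, and the same calculation works for measures.

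**Proof.** Fix $\psi\in\mathcal F_1$ and let $f:=\psi\circ\widehat\varrho_N$. Then $f$ is symmetric and satisfies (4.1) in place of $\widehat\varrho_N$. Hence it is continuous and $|f(\xi)-f(0)|\le\frac LN\sum_k(1+|\xi^k|^p)$, so it is $(P+Q)^{\otimes N}$-integrable. For $t\in[0,1]$, let

$$
R_t:=Q+t(P-Q),\qquad u(t):=\int f\,dR_t^{\otimes N}.
$$

The integral is linear in each of the $N$ factors $R_t$, so $u$ is a polynomial. The product rule gives $N$ terms, which are equal by symmetry:

$$
u'(t)=\int_{\mathbb R^{N-1}}\Big[\int_{\mathbb R}Nf(x,z)\,(P-Q)(dx)\Big]R_t^{\otimes(N-1)}(dz). \tag{4.3}
$$

By (4.1), $\frac NLf(\cdot,z)\in\mathcal F_p$ for every $z$, so the bracket is at most $L\,\mathsf d_{FM,p}(P,Q)$ in absolute value. Since $R_t$ is a probability measure, the same bound holds for $u'(t)$. By the mean value theorem,

$$
\Big|\int f\,dP^{\otimes N}-\int f\,dQ^{\otimes N}\Big|=|u(1)-u(0)|\le L\,\mathsf d_{FM,p}(P,Q).
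$$

The right-hand side is finite by Section 3.2, and the supremum over $\psi$ gives (4.2). $\blacksquare$

We add two comments on the proof.

1. Symmetry only shortens the notation. Without it, each of the $N$ terms of $u'(t)$ is bounded by $\frac LN\mathsf d_{FM,p}(P,Q)$ in the same way. Thus the calculation also proves [1, Lemma 4.1].

2. The proof is related to the replacement argument: expanding $R_t^{\otimes(N-1)}$ shows that $u'(t)/N$ is a binomial average of the $N$ replacement increments. That argument could also be shortened by integrating the exchanged variable first, as in (4.3). Against such a rewriting our saving in length would be small, and would consist in removing the chain of mixed products. Its removal has a further benefit. The other $N-1$ observations in (4.3) are identically distributed, and this allows us to reverse the argument.

### 4.3 A converse

For $\psi\in\mathcal F_1$ and $R\in\mathscr P_p(\mathbb R)$, define

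$$
h_{\psi,R}(x):=N\int\psi\big(\widehat\varrho_N(x,z)\big)\,R^{\otimes(N-1)}(dz).
$$

**Proposition 4.1.** *Let $p\ge1$ and $L>0$. Suppose that $\widehat\varrho_N$ is Borel measurable and $|\widehat\varrho_N(\xi)|\le C(1+\sum_k|\xi^k|^p)$ for some constant $C$. The following are equivalent.*

*(i) Inequality (4.2) holds for all $P,Q\in\mathscr P_p(\mathbb R)$.*

*(ii) $h_{\psi,R}/L\in\mathcal F_p$ for all $\psi\in\mathcal F_1$ and $R\in\mathscr P_p(\mathbb R)$.*

Condition (4.1) limits the effect of one observation whatever the others may be. Part (ii) limits it only on average over an i.i.d. sample.

**Proof.** Fix $\psi\in\mathcal F_1$. Formula (4.3) requires only symmetry and integrability, so it remains valid. By Fubini's theorem it reads

$$
u'(t)=\int h_{\psi,R_t}\,d(P-Q). \tag{4.4}
$$

Under (ii), this gives $|u'(t)|\le L\,\mathsf d_{FM,p}(P,Q)$, and (i) follows as before.

Assume (i), and fix $R\in\mathscr P_p(\mathbb R)$ and $x,y\in\mathbb R$. Let $u_x$ and $u_y$ be the polynomials $u$ for $(P,Q)=(\delta_x,R)$ and $(\delta_y,R)$. The two mixtures at time $t$ differ by $t(\delta_x-\delta_y)$, so

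$$
|u_x(t)-u_y(t)|\le Lt\,c_p(x,y)|x-y|.
$$

Also $u_x(0)=u_y(0)$, and (4.4) gives $u_x'(0)-u_y'(0)=h_{\psi,R}(x)-h_{\psi,R}(y)$. Dividing by $t$ and letting $t\downarrow0$ proves (ii). $\blacksquare$

## 5 Application to risk measures

In this section, $p=1$ and $\tau\in(0,1)$. The *best constant* is the least $L$ for which (4.2) holds on all of $\mathscr P_1(\mathbb R)$.

**Example 5.1.** The *conditional value-at-risk* is

$$
\mathrm{CVaR}_\tau(G):=\inf_{r\in\mathbb R}\Big\{r+\frac1{1-\tau}\int\max\{x-r,0\}\,G(dx)\Big\}.
$$

The integrand is $1$-Lipschitz in $x$, so (4.1) holds with $L=1/(1-\tau)$, as observed in [1, Example 5.2].

Suppose that $N(1-\tau)\ge1$. Then $\widehat\varrho_N(0,\dots,0)=0$ and $\widehat\varrho_N(1,0,\dots,0)=1/(N(1-\tau))$, both infima being attained at $r=0$. For $\psi(x)=x$ and $R=\delta_0$, we obtain $h_{\psi,R}(1)-h_{\psi,R}(0)=1/(1-\tau)$. By Proposition 4.1, the best constant is $1/(1-\tau)$.

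**Example 5.2.** The plug-in estimator of the *value-at-risk* at level $\tau$ is the $k$-th smallest observation, where $k=\lceil N\tau\rceil$. For $x<y$,

$$
\widehat\varrho_N(y,z)-\widehat\varrho_N(x,z)=\int_x^y\mathbf 1\{\text{exactly $k-1$ entries of $z$ are at most $s$}\}\,ds. \tag{5.1}
$$

Let $b(r):=\binom{N-1}{k-1}r^{k-1}(1-r)^{N-k}$. Integrating over $z$ gives

$$
|h_{\psi,R}(y)-h_{\psi,R}(x)|\le N\int_x^yb\big(R((-\infty,s])\big)\,ds,
$$

with equality when $\psi$ is the identity. For $R=r\delta_x+(1-r)\delta_y$, the right-hand side equals $Nb(r)(y-x)$. By Proposition 4.1 and Stirling's formula, the best constant is

$$
N\max_{0\le r\le1}b(r)\sim\sqrt{\frac N{2\pi\tau(1-\tau)}}\qquad(N\to\infty).
$$

This value can also be obtained from the classical beta distribution of uniform order statistics.

By contrast, let $z$ consist of $k-1$ zeros and $N-k$ ones. Then (5.1) equals $1$ for $x=0$ and $y=1$, so (4.1) forces $L\ge N$. The same configuration is one of the replacement steps between $\delta_0^{\otimes N}$ and $\delta_1^{\otimes N}$. A uniform bound on those steps therefore cannot give a constant below $N$, whereas the derivative (4.4) gives the exact constant, which is of order $\sqrt N$.
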